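# Triples Determine the Agreement Cost in Reward Learning up to a Square Root

Claude

*Autonomous unpublished manuscript*

## Abstract

A reward model in RLHF fits one score per response to comparisons pooled over many annotators. Once the representation is fixed, part of its excess cross-entropy, the agreement cost, comes from comparisons that no score can reproduce. Dong, Yu and Poupart (2026) bound this cost using cycles on three responses. We determine how accurate such bounds can be. We work in their model, where responses are independent given the prompt, and allow any score head that depends on the prompt and the embedding. For a bounded statistic $T$ of a random triple, the optimal agreement cost $A$ satisfies $\frac29T\le A\le c_0\sqrt T$. The constant $c_0$ is absolute, and the utilities need not be bounded. The square root is unavoidable. For every fixed $k$, we construct two instances whose costs have orders $\epsilon$ and $\epsilon^2$, although their laws of $k$ responses, averaged over prompts, are identical. Finally, $A$ is always below $1/3$ nat, and it can exceed $1/4$ nat while the earlier lower bounds are arbitrarily close to zero.

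## 1 Introduction

If a scalar reward nearly explains the preferences on a typical triple of responses, does one reward nearly explain all of them? Dong, Yu and Poupart (2026) split the excess loss of a reward model into an embedding loss and an agreement cost, and they bound the latter by sums of log-odds around triples. Their upper and lower expressions are comparable when all win probabilities stay away from zero and one. Without that condition, the lower bound can tend to zero while the upper bound tends to infinity.

The difficulty comes from decisive comparisons. The usual way to build a reward is to score every response by its log-odds against one reference response. This is unreliable for pairs that lie far above or far below the reference. Many references must therefore be combined, and cross-entropy charges an upset in proportion to the total reward gap that it spans.

Our main result is a two-sided bound without any such condition. We compare the probabilities that three independent judgments form a cycle in each of the two directions, and call the mean squared difference of their square roots $T$. With an unrestricted, prompt-dependent head, the optimal agreement cost lies between constant multiples of $T$ and $\sqrt T$. The constants do not depend on the embedding, the utilities, or the numbers of responses and annotators.

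We then show that this is as far as local bounds can go. A lower bound that holds for all rewards and uses only the prompt-averaged law of a fixed number of responses must sometimes be as small as the square of the true cost, up to a constant. Longer cycles and different weights cannot improve the exponent.

## 2 Related Work

**Cycles in Reward Learning.** The closest work is Dong, Yu and Poupart (2026), whose bounds we recall in Section 4. Siththaranjan et al. (2024) connect the Bradley–Terry fit to the Borda count, and Pukdee et al. (2026) describe it as a KL projection. For squared error in log-odds, Hodge theory identifies the residual through cycle sums (Jiang et al., 2011). Makur and Singh (2024) approximate the Frobenius distance to the Bradley–Terry family under expansion and bounded-ratio assumptions.

**Local Tests of Transitivity.** Georgakopoulos and Tyros (2016) bound the $L^1$ distance to that family by the average, over triples, of the largest of the three single-edge changes that balance the triple. Their bound has no converse. On a transitive triple with all upset probabilities $\epsilon\to0$, their statistic tends to $1/2$ and the distance tends to zero. Fox and Sudakov (2008) prove that a tournament $\epsilon$-far from transitive has directed-triangle density $\Omega(\epsilon^2)$. We extend this to arbitrary win probabilities and to cross-entropy, where directed triangles may be common even when the fit is perfect.

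Both of these proofs use a reference vertex, and we borrow that idea. Section 5 combines the standard extremal example for Fox and Sudakov's theorem, a chain of small blocks, with the signed-mixture representation of exchangeable laws (see Janson et al., 2016).

## 3 RLHF Pipeline

**Preference Model.** The prompt space $\mathcal X$ and response space $\mathcal Y$ are countable. Annotators $1,\dots,n$ have real utilities $u_i(x,y)$. With $F(t)=1/(1+e^{-t})$, the pooled win probability is
$$\bar p(x,y,z)=\frac1n\sum_{i=1}^nF\big(u_i(x,y)-u_i(x,z)\big).$$
A prompt is drawn from $\nu$, and responses are then drawn independently from $\mu_x$. An embedding $\phi$ partitions the responses to each prompt into cells. Averaging $\bar p$ over each pair of cells under $\mu_x^{\otimes2}$ gives $\tilde p_\phi$.

**Reward Learning.** A reward has the form $r(x,y)=g_x(\phi(x,y))$, and $\Delta r=r(x,y)-r(x,z)$. Its loss $\mathcal L(r)$ is the expected cross-entropy of $F(\Delta r)$ against $\bar p$. The Bayes loss is $\mathcal L^*=\mathbb EH(\bar p)$, where $H$ is binary entropy in nats. Dong, Yu and Poupart (2026, Proposition 4.1) show that
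$$\mathcal L(r)-\mathcal L^*=\underbrace{\mathbb E\,\mathrm{KL}(\bar p\,\|\,\tilde p_\phi)}_{\mathcal E_{\rm emb}(\phi)}+\underbrace{\mathbb E\,\mathrm{KL}(\tilde p_\phi\,\|\,F(\Delta r))}_{\mathcal E_{\rm agr}(\phi,r)}.$$
We study $A(\phi)=\inf_r\mathcal E_{\rm agr}(\phi,r)$. As in their upper bound, the head $g_x$ is arbitrary and may depend on the prompt. Lower bounds on $A$ also apply to every smaller class of heads. Throughout, $\lesssim$ hides an absolute constant.

## 4 The Square-Root Law

This section answers the following question.

<p align="center"><i>How much of the agreement cost is visible on three responses?</i></p>

For three responses to one prompt, write $p_{ab}=\tilde p_\phi(x,y_a,y_b)$. Let $\kappa^{\min}$ be the least value of $p_{ab}p_{ba}$ on the three pairs, and let $C=F^{-1}(p_{12})+F^{-1}(p_{23})+F^{-1}(p_{31})$.

Dong, Yu and Poupart prove $\mathcal E_{\rm agr}\ge\frac1{18}\mathbb E[\kappa^{\min}C^2]$ for rewards with $|\Delta r|\le|F^{-1}(\tilde p_\phi)|$ on every pair. From this they deduce a bound by a weighted probability of Condorcet cycles. Their upper bound on $A$ equals $\frac1{24}\mathbb E[C^2]$. All three bounds can be uninformative at once.

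**Example 4.1.** Take one prompt, an injective embedding, and uniform responses $(b,i)\in\{0,1\}\times\{1,\dots,N\}$, where $b$ is a style and $i$ is a quality. Two annotators have utilities $L(i+Nb)$ and $L(i-Nb)$. The pooled majority follows quality, so there is no Condorcet cycle. For every sufficiently large $N$, as $L\to\infty$,
$$\mathbb E[\kappa^{\min}C^2]\to0,\qquad\mathbb E[C^2]\to\infty,\qquad\liminf A>\tfrac14 .$$

This cost is more than three quarters of the largest possible.

**Proposition 4.1.** *For every instance and embedding, $A(\phi)\le\log2-\frac{10}{27}<\frac13$.*

The example calls for a statistic that remains informative when one comparison is almost certain.

**Definition 4.1.** The *defect* of a triple and the *mean defect* are
$$t(y_1,y_2,y_3)=\left(\sqrt{p_{12}p_{23}p_{31}}-\sqrt{p_{21}p_{32}p_{13}}\right)^2,\qquad T(\phi)=\mathbb E_{x\sim\nu}\,\mathbb E_{\mu_x^{\otimes3}}[t].$$

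The defect lies in $[0,1]$ and vanishes exactly when $C=0$, which is Kolmogorov's cycle criterion.

**Theorem 4.1.** *There is an absolute constant $c_0$ such that, for every instance and embedding,*
$$\tfrac29\,T(\phi)\le A(\phi)\le c_0\sqrt{T(\phi)}.$$

Adding $\mathcal E_{\rm emb}(\phi)$ gives two-sided bounds on the optimal excess loss. The lower bound is elementary, and the rest of this section develops the upper bound. Omitted proofs are in Appendix A.

**Remark 4.1 (General preferences).** The proof uses only $0<p_{ab}<1$ and $p_{ab}+p_{ba}=1$. It extends to probabilities zero and one: the loss under $p$ is at most $(1-\epsilon)^{-1}$ times the loss under $(1-\epsilon)p+\epsilon/2$, and we let $\epsilon\to0$. In a tournament, $T$ is the directed-triangle density and each misordered pair costs at least $\log2$. This recovers the bound of Fox and Sudakov.

**Remark 4.2 (DPO).** On a finite response set with a reference policy of full support, every reward is, up to a constant for each prompt, the implicit reward of a policy (Rafailov et al., 2023). For injective $\phi$, the theorem thus also bounds the optimal excess DPO loss.

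### 4.1 Rigidity of Virtual Responses

Fix a prompt and treat each cell as a single response. For now, $\mathcal Y$ is finite, $\mu$ has full support, and $p(y,z)$ denotes the win probability. Expectations and norms use independent draws from $\mu$. The Borda score is $s(y)=\mathbb E_zp(y,z)$.

Real responses may be missing at some levels of quality, so we enlarge the supply of references. A *virtual response* is a function $v:\mathcal Y\to[0,1]$, where $v(y)$ is its probability of beating $y$. Define
$$D_v(y,z)=\sqrt{v(y)\,p(y,z)\,(1-v(z))}-\sqrt{v(z)\,p(z,y)\,(1-v(y))},$$
$$\Phi(v)=\|D_v\|_2,\qquad V(v)=\mathbb E[v(1-v)].$$
Thus $\Phi(v)^2$ is the mean defect of triples through $v$. Note that $|V(v)-V(v')|\le\|v-v'\|_1$. The map $S_h(a)=e^ha/(e^ha+1-a)$, applied pointwise, adds $h$ to all log-odds.

**Lemma 4.1.** *For all virtual responses $v,v'$ and all $h\in\mathbb R$:*

1. $\|v-v'\|_1\le|\mathbb Ev-\mathbb Ev'|+\sqrt2\,(\Phi(v)+\Phi(v'))$.
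2. $\Phi(S_hv)\le e^{|h|/2}\Phi(v)$, $\ V(S_hv)\le e^{|h|}V(v)$, *and* $\frac{d}{dh}\mathbb E[S_hv]=V(S_hv)$.

By the first item, a virtual response with small defect is almost determined by its win rate. We therefore choose a best one for each target win rate $\theta\in[0,1]$. Let
$$G_\theta(v)=\Phi(v)^2+(\mathbb Ev-\theta)^2,\qquad\lambda(\theta)=\min_vG_\theta(v)^{1/2}.$$
The constant functions $0$ and $1$ show that $\lambda(\theta)\le\min(\theta,1-\theta)$.

**Lemma 4.2.** *The minimizer $v_\theta$ is unique and continuous in $\theta$. Moreover:*

1. *$v_\theta(y)\ge\frac12$ if $s(y)\le\theta$, and $v_\theta(y)\le\frac12$ if $s(y)\ge\theta$.*
2. *$\lambda(s(y))^2\le\mathbb E_{z,z'}\,t(y,z,z')$ for every response $y$.*
3. *$\|v-v_\theta\|_1\le4\,G_\theta(v)^{1/2}$ for every $v$.*
4. *If $A>0$, then $\lambda$ is positive and continuously differentiable on $(0,1)$, with*
$$\lambda\lambda'=\theta-\mathbb Ev_\theta,\qquad|\lambda'|\le1,\qquad2V(v_\theta)|\lambda'|\le\lambda(1-\lambda'^2).$$

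### 4.2 From Local Fits to One Reward

Assume $A>0$ from now on. To convert win rates to the reward scale, set
$$m(\theta)=V(v_\theta)+\tfrac14\lambda(\theta),\qquad R(\theta)=\int_{1/2}^\theta\frac{d\theta'}{m(\theta')}.$$
The term $V$ is the derivative of the win rate with respect to log-odds. The term $\lambda/4$ flattens the reward where the local fit is poor.

We have $0<m(\theta)\le3\min(\theta,1-\theta)$, because $|\mathbb Ev_\theta-\theta|\le\lambda(\theta)$. Hence $R$ maps $(0,1)$ bijectively onto $\mathbb R$. Let $\Theta=R^{-1}$, and write $v^\tau$, $\lambda_\tau$, $m_\tau$ for $v_\theta$, $\lambda(\theta)$, $m(\theta)$ at $\theta=\Theta(\tau)$. Then $\Theta'(\tau)=m_\tau$. Lemma 4.2(4) gives $|\lambda'|m/\lambda\le\frac12+\frac14$, so
$$\lambda_{\tau+h}\le e^{3|h|/4}\lambda_\tau\qquad\text{for all }\tau,h.\tag{1}$$

Partition the responses into layers $Y_j=\{y:\Theta(j-1)<s(y)\le\Theta(j)\}$ for $j\in\mathbb Z$. We score each layer against its own virtual reference:
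$$r(y)=j-\min\{1,F^{-1}(v^j(y))\}\qquad(y\in Y_j).\tag{2}$$
By Lemma 4.2(1), $r(y)\in[j-1,j]$. According to this reward, a response of score $\tau$ beats $y$ with probability $w^\tau(y)=F(\tau-r(y))$.

**Lemma 4.3.** *There is an absolute constant $c_1\ge1$ such that, for all $\tau\in\mathbb R$ and $|h|\le1$,*
$$\|S_hv^\tau-v^{\tau+h}\|_1\le c_1\lambda_\tau,\qquad\|v^\tau-w^\tau\|_1\le c_1\lambda_\tau.$$

Errors do not accumulate across layers. The influence of a layer at distance $h$ decays like $e^{-|h|}$, which is faster than the growth allowed by (1).

**Lemma 4.4.** *The reward (2) satisfies $\mathbb E\,\mathrm{KL}(p\,\|\,F(\Delta r))\lesssim\int_0^1\lambda(\theta)\,d\theta$.*

### 4.3 From Virtual to Real Responses

Lemma 4.4 averages $\lambda$ over all win rates. The statistic $T$ controls $\lambda$ only at the Borda scores of real responses, which may be tightly clustered. The last lemma compares the two averages.

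**Lemma 4.5.** $\int_0^1\lambda(\theta)\,d\theta\lesssim\mathbb E\,\lambda(s(y))$.

*Proof of the upper bound in Theorem 4.1.* For one prompt with finitely many cells, Lemmas 4.4, 4.5 and 4.2(2), followed by Jensen's inequality, give $A\lesssim\sqrt T$.

For countably many cells, merge all but the first $N$ and call the averaged probabilities $p_N$. A reward that is constant on the merged cell has the same cross-entropy under $p$ and $p_N$. Therefore
$$A\le c_0\sqrt{T(p_N)}+\mathbb EH(p_N)-\mathbb EH(p),$$
and the right side tends to $c_0\sqrt T$ by bounded convergence. Finally, choose a head for each prompt and apply Jensen's inequality to $x\sim\nu$. ∎

## 5 Limits of Local Statistics

Could a better statistic close the gap in Theorem 4.1? The *$k$-response law* of an instance is $\mathbb E_{x\sim\nu}[\mu_x^{\otimes k}]$. When the utilities do not depend on the prompt, this law determines the average of every statistic of $k$ responses and their utilities.

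**Theorem 5.1.** *There is an absolute constant $a>0$ with the following property. Let $k\ge3$, $b_k=1+(2e)^kk^3$, and let $N\ge\sqrt{b_k}$ be an integer. There are two finite instances with the same responses, the same two prompt-independent utilities, and the same $k$-response law, whose agreement costs under an injective embedding satisfy*
$$A_{\rm high}\ge\frac aN,\qquad A_{\rm low}\le\frac{b_k}{N^2}.$$

Any valid lower bound on $A$ computed from the utilities and the $k$-response law takes the same value on both instances. It is therefore at most $(b_k/a^2)A_{\rm high}^2$ on the first. Likewise, any such upper bound is at least $a\sqrt{A_{\rm low}/b_k}$ on the second.

The instances also share the value of $T$. For fixed $k$, Theorem 4.1 then forces
$$T\asymp N^{-2},\qquad A_{\rm low}\asymp T,\qquad A_{\rm high}\asymp\sqrt T.$$
Both sides of Theorem 4.1 are thus attained up to constants, and triples achieve the best exponent available to any fixed $k$. The proof is in Appendix B.

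## 6 Conclusion

With unrestricted prompt-dependent heads, the agreement cost is small exactly when the mean defect of triples is small, however decisive the comparisons are. Converting one into the other loses a square root, and no prompt-averaged statistic of a fixed number of responses avoids this loss. We have not optimized $c_0$. The best dependence on a growing $k$ remains open, as does the exact largest agreement cost, which lies between $1/4$ and $1/3$.

## A Proofs for Section 4

For a fixed prompt, the cross-entropy of $r$ against $p$ is
$$\mathbb E\log\big(e^{r(y)}+e^{r(z)}\big)-2\,\mathbb E[r(y)s(y)].\tag{3}$$
In particular, it depends on $p$ only through the Borda scores.

**Verification of Example 4.1.** Since $F(a)+F(a')>1$ exactly when $a+a'>0$, the majority follows the sum of the two utilities, which is $2Li$.

A triple with a repeated response has $C=0$. Among three distinct responses, two share a style, so $\kappa^{\min}\le e^{-L}$, while $|C|\le6NL$. Hence $\mathbb E[\kappa^{\min}C^2]\to0$. Win probabilities between styles tend to $1/2$. Thus $|C|\to\infty$ on distinct triples containing both styles.

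The Borda score of $(b,i)$ tends to $\frac14+\frac{i-1/2}{2N}$. For large $L$, the function $p'(y,z)=\frac12+s(y)-s(z)$ therefore lies in $(0,1)$, and it has the same Borda scores as $p$. By (3), $A\ge\mathbb EH(p')-\mathbb EH(p)$. As $L\to\infty$ and then $N\to\infty$, the right side tends to
$$8\int_0^{1/2}aH(a)\,da-\frac{\log2}2=\frac56-\frac{\log2}3-\frac{\log2}2>0.255.\qquad∎$$

**Proof of Proposition 4.1.** Fix a prompt. Put $K=2p-1$, $\sigma=2s-1$, and $\rho=(2\,\mathbb E\sigma^2)^{1/2}$.

For one annotator, the addition formula for $\tanh$ gives $|K_{12}+K_{23}+K_{31}|=|K_{12}K_{23}K_{31}|\le1$. This bound on the sum survives averaging over annotators and cells. Since $\mathbb E(K_{12}+K_{23}+K_{31})^2=3(\mathbb EK^2-\rho^2)$, we obtain
$$\rho^2\le\mathbb EK^2\le\rho^2+\tfrac13.$$
In particular $\rho<1$. The expansion
$$\log2-H\Big(\frac{1+K}2\Big)=\sum_{j\ge1}\frac{K^{2j}}{2j(2j-1)}\le K^2\log2$$
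then gives $\mathbb EH(p)\ge(\frac23-\rho^2)_+\log2$.

Take $r=2\beta\sigma$ with $\beta\rho=\operatorname{artanh}\rho$. Its cross-entropy is $\mathbb E[\log(2\cosh(\Delta r/2))-K\Delta r/2]$. By concavity of $a\mapsto\log\cosh\sqrt a$, this is at most $\log(2\cosh\beta\rho)-\beta\rho^2=H(\frac{1+\rho}2)$. Hence
$$A\le H\Big(\frac{1+\rho}2\Big)-\Big(\frac23-\rho^2\Big)_+\log2.$$
The right side decreases for $\rho^2\ge2/3$. For $\rho^2\le2/3$, it is at most $\frac13\log2+(\log2-\frac12)\rho^2-\frac1{12}\rho^4$. This polynomial increases on that range and equals $\log2-\frac{10}{27}$ at its end. ∎

**Proof of the lower bound in Theorem 4.1.** Write $p_{12},p_{23},p_{31}$ as $\sin^2\alpha_i$ with $\alpha_i\in[0,\pi/2]$. Then $t=\Psi(\alpha)^2$, where $\Psi(\alpha)=\prod_i\sin\alpha_i-\prod_i\cos\alpha_i$. Direct expansion gives
$$|\nabla\Psi|^2=1-\Psi^2+4\prod_i\sin\alpha_i\cos\alpha_i\le\tfrac32 .$$
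For any reward, the corresponding angles $\beta_i$ of $F(\Delta r)$ satisfy $\Psi(\beta)=0$. Thus $t\le\frac32\sum_i(\alpha_i-\beta_i)^2$. Jensen's inequality gives
$$\mathrm{KL}(\sin^2\alpha_i\,\|\,\sin^2\beta_i)\ge-2\log\cos(\alpha_i-\beta_i)\ge(\alpha_i-\beta_i)^2.$$
Taking expectations yields $T\le\frac92\mathcal E_{\rm agr}(\phi,r)$. ∎

### A.1 Proofs for Subsection 4.1

**Proof of Lemma 4.1.** The first argument pairs discrepancies of opposite signs, as in the coupling of exclusion processes (Liggett, 1976).

Put $\delta=v-v'$. Suppose $\delta(y)>0>\delta(z)$, and let $\gamma=\sqrt{\delta(y)|\delta(z)|}$. By Cauchy–Schwarz,
$$\sqrt{v(y)(1-v(z))}\ge\sqrt{v'(y)(1-v'(z))}+\gamma,$$
$$\sqrt{v'(z)(1-v'(y))}\ge\sqrt{v(z)(1-v(y))}+\gamma.$$
Since $\sqrt p+\sqrt{1-p}\ge1$, it follows that $D_v(y,z)-D_{v'}(y,z)\ge\gamma$. By antisymmetry,
$$2\,\mathbb E\delta_+\,\mathbb E\delta_-\le\|D_v-D_{v'}\|_2^2\le(\Phi(v)+\Phi(v'))^2.$$
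Item 1 follows from $\|\delta\|_1=|\mathbb E\delta|+2\min(\mathbb E\delta_+,\mathbb E\delta_-)$.

For item 2, we have $S_h'(a)=e^h/(e^ha+1-a)^2\le e^{|h|}$. Now use the identities
$$D_{S_hv}(y,z)=\big[S_h'(v(y))\,S_h'(v(z))\big]^{1/4}D_v(y,z),$$
$$\partial_hS_h(a)=S_h(a)(1-S_h(a))=S_h'(a)\,a(1-a).\qquad∎$$

**Proof of Lemma 4.2.** Let $\psi(a)=a(1-a)$. Expanding the square and using $2\,\mathbb E[v(y)p(y,z)v(z)]=(\mathbb Ev)^2$ gives
$$G_\theta(v)=\theta^2+2\,\mathbb E[v(s-\theta)]-2\,\mathbb E\sqrt{\psi(p(y,z))\,\psi(v(y))\,\psi(v(z))}.\tag{4}$$
The geometric mean of two nonnegative concave functions is concave, so $G_\theta$ is convex. The terms with $y=z$ make it strictly convex. The minimizer is therefore unique, and it is continuous in $\theta$ by compactness.

*Item 1.* Replacing one value $v(y)$ by $1-v(y)$ leaves the last term of (4) unchanged. It changes $G_\theta$ by $2\mu(y)(1-2v(y))(s(y)-\theta)$. At the unique minimizer this must be positive unless $v(y)=1/2$.

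*Item 2.* Evaluate $G_{s(y)}$ at $v=p(y,\cdot)$.

*Item 3.* Apply Lemma 4.1(1) and the inequality $|\mathbb Ev-\theta|+\sqrt2\,\Phi(v)\le\sqrt{3G_\theta(v)}$ to both $v$ and $v_\theta$. Then use $G_\theta(v_\theta)\le G_\theta(v)$.

*Item 4.* Suppose $\lambda(\theta)=0$ for some $0<\theta<1$. Then $D_{v_\theta}=0$ and $\mathbb Ev_\theta=\theta$. If $v_\theta$ took the value $0$ or $1$ anywhere, $D_{v_\theta}=0$ would force that value everywhere, which is impossible. So $-F^{-1}(v_\theta)$ is a finite reward that fits $p$ exactly, and $A=0$.

By (4), $\lambda^2-\theta^2$ is a minimum of affine functions of $\theta$ with slopes $-2\,\mathbb Ev$. The minimizer is unique and continuous, so $(\lambda^2)'=2(\theta-\mathbb Ev_\theta)$. Hence $\Phi(v_\theta)^2=\lambda^2(1-\lambda'^2)$ and $|\lambda'|\le1$.

Finally, the function $h\mapsto e^{|h|}\Phi(v_\theta)^2+(\mathbb E[S_hv_\theta]-\theta)^2$ dominates $G_\theta(S_hv_\theta)$, with equality at $h=0$. It is therefore minimized there. Its one-sided derivatives give $2|\mathbb Ev_\theta-\theta|\,V(v_\theta)\le\Phi(v_\theta)^2$, which is the last claim. ∎

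### A.2 Proofs for Subsection 4.2

**Proof of Lemma 4.3.** Fix $\tau$ and let $\xi(h)=\mathbb E[S_hv^\tau]-\Theta(\tau+h)$, so that $|\xi(0)|\le\lambda_\tau$. For $|h|\le1$, Lemmas 4.1(2) and 4.2(3) give
$$\|S_hv^\tau-v^{\tau+h}\|_1\le4\big(e^{1/2}\lambda_\tau+|\xi(h)|\big).$$
Also $\xi'(h)=V(S_hv^\tau)-V(v^{\tau+h})-\frac14\lambda_{\tau+h}$. With (1), this gives $|\xi'|\le4|\xi|+8\lambda_\tau$. Grönwall's inequality yields $|\xi(h)|\lesssim\lambda_\tau$, which proves the first estimate.

For the second, put $\varepsilon_l=|v^{l+1}-S_1v^l|$, so that $\mathbb E\varepsilon_l\lesssim\lambda_l$. Fix $y\in Y_j$ and evaluate all functions at $y$. By Lemma 4.2(1), $v^l\ge\frac12$ for $l\ge j$ and $v^l\le\frac12$ for $l<j$.

We have $w^j=\min(v^j,F(1))$ and $S_1v^{j-1}\le F(1)$. Thus $w^j$ lies between $v^j$ and $S_1v^{j-1}$. Since $S_{-1}$ is $e$-Lipschitz,
$$|v^j-w^j|\le\varepsilon_{j-1},\qquad|v^{j-1}-w^{j-1}|\le e\,\varepsilon_{j-1},\qquad|v^l-S_{-1}v^{l+1}|\le e\,\varepsilon_l.$$
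For integers $i\ge j$, telescope as
$$v^i-w^i=(S_{i-j}v^j-S_{i-j}w^j)+\sum_{l=j}^{i-1}\big(S_{i-l-1}v^{l+1}-S_{i-l-1}(S_1v^l)\big).$$
All arguments lie in $[\frac12,1]$, where $S_h'\le4e^{-h}$ for $h\ge0$. For $i<j$, use
$$v^i-w^i=(S_{i-j+1}v^{j-1}-S_{i-j+1}w^{j-1})+\sum_{l=i}^{j-2}\big(S_{i-l}v^l-S_{i-l}(S_{-1}v^{l+1})\big).$$
Now all arguments lie in $[0,\frac12]$, where $S_{-h}'\le4e^{-h}$ for $h\ge0$.

In both cases $|v^i-w^i|\lesssim\sum_{l\in\mathbb Z}e^{-|i-l|}\varepsilon_l$. Taking expectations and using (1),
$$\|v^i-w^i\|_1\lesssim\lambda_i\sum_le^{-|i-l|/4}\lesssim\lambda_i.$$
For real $\tau$, take $i=\lfloor\tau\rfloor$. Then $\|v^\tau-w^\tau\|_1\le\|v^\tau-S_{\tau-i}v^i\|_1+e\|v^i-w^i\|_1\lesssim\lambda_\tau$. ∎

**Proof of Lemma 4.4.** Write $q=F(\Delta r)$. If $p\ge q$, convexity in $p$ gives
$$\mathrm{KL}(p\,\|\,q)\le\frac{p-q}{1-q}\log\frac1q\le(p-q)\Big(1+\log\frac1q\Big).$$
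Together with the symmetric case, this shows
$$\mathrm{KL}(p\,\|\,q)\le|p-q|\,(2+|\Delta r|).\tag{5}$$

Let $B_j=\{(y,z):s(y)\le\Theta(j)<s(z)\}$. A pair in $Y_i\times Y_l$ with $i<l$ belongs to $l-i$ of these sets and has $2+|\Delta r|\le4(l-i)$. Counting both orders,
$$\mathbb E\,\mathrm{KL}(p\,\|\,q)\le3\sum_j\mathbb E\big[|p-q|\,\mathbf 1_{Y_j\times Y_j}\big]+8\sum_j\mathbb E\big[|p-q|\,\mathbf 1_{B_j}\big].\tag{6}$$

We bound each expectation by $O(\lambda_jm_j)$. Fix $j$, and put $v=v^j$, $w=w^j$, $\delta=|v-w|$. Then $\Phi(v)\le\lambda_j\le4m_j$, $V(v)\le m_j$, and $\mathbb E\delta\le c_1\lambda_j$. Define
$$\sigma_v=v(y)(1-v(z))+v(z)(1-v(y)),$$
$$\Omega_v=v(y)\,p(y,z)\,(1-v(z))-v(z)\,p(z,y)\,(1-v(y)).$$
Where $\sigma_v>0$, we have $\Omega_v=\sigma_v(p-q_v)$ with $q_v=v(z)(1-v(y))/\sigma_v$. The same formulas for $w$ give $q_w=q$.

*Pairs within a layer.* On $Y_j$ we have $w\in[\frac12,\frac34]$. Hence $\sigma_w\ge\frac14$ on $Y_j\times Y_j$, and $\mu(Y_j)\lesssim V(w)\lesssim m_j$. The expression $\Omega_v$ is $1$-Lipschitz in each of $v(y)$ and $v(z)$, and $|\Omega_v|\le2|D_v|$. Therefore
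$$|p-q|\le4|\Omega_w|\le4\big(2|D_v|+\delta(y)+\delta(z)\big).$$
By Cauchy–Schwarz, the integral over $Y_j\times Y_j$ is at most $8(\Phi(v)+\mathbb E\delta)\,\mu(Y_j)\lesssim\lambda_jm_j$.

*Pairs in $B_j$.* Here $a=1-v(y)$ and $b=v(z)$ lie in $[0,\frac12]$, as do their analogues for $w$. Each of $a$ and $b$ integrates to at most $2V(v)$ over its factor of $B_j$. Also $\sigma_v\ge\frac12$. Factoring the difference of squares $\Omega_v$ gives
$$|p-q_v|\le2|\Omega_v|\le2D_v^2+4|D_v|\sqrt{ab}.$$
The integral of this over $B_j$ is at most $2\Phi(v)^2+8\Phi(v)V(v)$.

The function $q_v=ab/(ab+(1-a)(1-b))$ has partial derivatives bounded by $4b$ and $4a$ on $[0,\frac12]^2$. Thus
$$|q_v-q|\le4b\,\delta(y)+4(a+\delta(y))\,\delta(z),$$
whose integral over $B_j$ is at most $4\,\mathbb E\delta\,(4V(v)+\mathbb E\delta)$. Both integrals are $O(\lambda_jm_j)$.

*Summation.* For $\tau\in[j,j+1]$, Lemmas 4.1(2) and 4.3 give $V(v^j)\le eV(v^\tau)+c_1\lambda_\tau$. With (1), this shows $\lambda_jm_j\lesssim\lambda_\tau m_\tau$. So (6) is at most a constant times
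$$\int_{\mathbb R}\lambda_\tau m_\tau\,d\tau=\int_0^1\lambda(\theta)\,d\theta.\qquad∎$$

### A.3 Proofs for Subsection 4.3

**Proof of Lemma 4.5.** Let $M=2c_1$ and $U=\{\theta\in(0,1):V(v_\theta)\le M\lambda(\theta)\}$. We treat $U$ and its complement separately.

Let $Q(\theta)=\mu\{y:s(y)\le\theta\}$. By Lemma 4.2(1),
$$|Q(\theta)-\mathbb Ev_\theta|\le\mathbb E\min(v_\theta,1-v_\theta)\le2V(v_\theta).$$
Since $\lambda$ is Lipschitz and $\lambda(1)=0$, we have $\mathbb E\lambda(s)=-\int_0^1Q\lambda'$ and $\int_0^1\lambda=-\int_0^1\theta\lambda'$. Using $\theta-\mathbb Ev_\theta=\lambda\lambda'$,
$$\mathbb E\lambda(s)=\int_0^1\big(\lambda-\lambda'(Q-\theta)\big)\,d\theta\ge\int_0^1\big(\lambda+\lambda\lambda'^2-2V(v_\theta)|\lambda'|\big)\,d\theta.$$
By Lemma 4.2(4), the last integrand is at least $2\lambda\lambda'^2\ge0$ everywhere. On $U$ it is also at least $\lambda(1-2M|\lambda'|)$. Distinguishing whether $|\lambda'|\ge1/(4M)$ shows that it is at least $\lambda/(8M^2)$ on $U$. Hence $\int_U\lambda\le8M^2\,\mathbb E\lambda(s)$.

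If $\Theta(\tau)\notin U$, Lemma 4.3 gives $V(v^\tau)\le V(w^\tau)+\frac12V(v^\tau)$. Therefore
$$m_\tau\le\tfrac54V(v^\tau)\le\tfrac52V(w^\tau)\le\tfrac52\,\mathbb E\,e^{-|\tau-r(y)|}.$$
Since $|r(y)-R(s(y))|\le1$, inequality (1) gives $\lambda_\tau\lesssim e^{3|\tau-r(y)|/4}\lambda(s(y))$ for every $y$. Consequently,
$$\int_{(0,1)\setminus U}\lambda\,d\theta\lesssim\mathbb E\Big[\lambda(s(y))\int_{\mathbb R}e^{-|\tau-r(y)|/4}\,d\tau\Big]=8\,\mathbb E\lambda(s).\qquad∎$$

## B Proofs for Section 5

**Proof of Theorem 5.1.** *Responses.* There are $N$ blocks, each with three slots. Slot $(i,j)$, for $1\le i\le N$ and $1\le j\le3$, has an active and an inactive response. For a large parameter $L$, their utilities are as follows.

| Response | $u_1$ | $u_2$ |
|---|---|---|
| active | $4iL$ | $4iL+j\log3$ |
| inactive | $(4i+j)L$ | $(4i+j)L$ |

The three active responses in a block have pooled odds $5/3$, $5/3$ and $7/3$. Since $(5/3)^2\ne7/3$, their defect is positive. By Theorem 4.1, their agreement cost under the uniform distribution is an absolute constant $A_0>0$.

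*Prompts.* A prompt selects one response from each slot, and $\mu_x$ is uniform on the $3N$ selected responses. In the *odd* family, each block independently receives a uniformly random selection with an odd number of active responses. The *even* family is defined in the same way.

In the odd family, a block is fully active with probability $1/4$. The pairs inside such a block contribute at least $A_0/N^2$ to the cost of any reward. The average cost is therefore at least $A_0/(4N)$.

In the even family, each block has at most two active responses. Start from the reward $u_1$, and shift one member of each active pair by at most $\log(7/3)$ so that the pair is fitted exactly. Every other pair of distinct responses has $|p-F(\Delta r)|=O(e^{-L})$ and $|\Delta r|=O(NL)$. By (5), we can fix $L$ so large that every even prompt has cost at most $N^{-2}$.

*Approximate matching.* Let $P_1$ and $P_0$ be the $k$-response laws of the odd and even families. Under either parity, any two selections within a block are independent fair bits. Given the sampled slots, the two laws therefore agree unless all three slots of some block were sampled. A union bound gives
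$$\|P_1-P_0\|_1\le2\binom k3N^{-2}\le k^3N^{-2}.$$

*Exact matching.* For point masses $\delta_{y_1},\dots,\delta_{y_k}$, inclusion–exclusion gives
$$\frac1{k!}\sum_\pi\delta_{y_{\pi(1)}}\otimes\dots\otimes\delta_{y_{\pi(k)}}=\sum_{\emptyset\ne I\subseteq\{1,\dots,k\}}\frac{(-1)^{k-|I|}|I|^k}{k!}\Big(\frac1{|I|}\sum_{l\in I}\delta_{y_l}\Big)^{\otimes k},$$
where $\pi$ ranges over permutations. The absolute values of the coefficients on the right sum to at most $(2e)^k$. Since $P_1-P_0$ is symmetric, there are finitely many distributions $\rho_l$ and reals $\gamma_l$ with
$$P_1-P_0=\sum_l\gamma_l\,\rho_l^{\otimes k},\qquad\sum_l|\gamma_l|\le(2e)^kk^3N^{-2}.$$
Comparing total masses shows that $\beta:=\sum_l(\gamma_l)_+=\sum_l(\gamma_l)_-$. Also $\beta\le1$ by the choice of $N$.

Add to the odd family prompts with response distributions $\rho_l$ and weights $(\gamma_l)_-$. Add the same prompts to the even family with weights $(\gamma_l)_+$. Divide all weights by $1+\beta$. The two $k$-response laws are now equal.

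Every added prompt has cost between $0$ and $\log2$, as a constant reward shows. Hence
$$A_{\rm high}\ge\frac{A_0}{8N},\qquad A_{\rm low}\le\frac1{N^2}+\beta\log2\le\frac{b_k}{N^2}.\qquad∎$$
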